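# A sum rule for non-reversibility in linear dynamical systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal non-reversibility is used as a signature of dynamics in neural data. Rutten et al. (2020) measured it by an index $\zeta\le1$ and built Gaussian process priors with $\zeta=1$. Here, we ask how close a stable linear system with $n$ states, driven by white noise, can come to these priors. We resolve the index by frequency and prove that

$$\int_0^\infty \log\frac{1+\zeta(\omega)}{1-\zeta(\omega)}\,\frac{d\omega}{\omega}\le\pi^2(n-1),$$

whatever the number of outputs and noise sources. The bound is best possible for every even $n$. We then determine the least value of $1-\zeta^2$, up to constant factors, in two settings. For a fixed even number of outputs that all have a Matérn marginal of half-integer order $k-\frac12$, it is $\sqrt n\exp(-\pi\sqrt{(2-1/(2k))n})$. For systems with real eigenvalues, at least two outputs and unrestricted marginals, it is $\sqrt n\exp(-8Gn/\pi)$, where $G$ is Catalan's constant. A feedforward chain attains the second rate.

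## 1 Introduction

Neural population activity often traces out trajectories with a preferred direction, as in the rotations seen in motor cortex (Churchland et al., 2012). One would like to know what the strength of this arrow of time says about the system that produced it.

One family of models describes that system explicitly, most simply as a linear dynamical system (LDS) with $n$ hidden states. The number $n$ measures the size of the circuit and sets the cost of Kalman filtering. Some Gaussian process (GP) priors can be converted to this form, exactly or approximately (Hartikainen and Särkkä, 2010; Li et al., 2024).

A second family specifies the covariance of the trajectories directly (Yu et al., 2009). Within it, Rutten et al. (2020) defined a non-reversibility index $\zeta$ and proved that $\zeta\le1$. Using the Hilbert transform, they attained this bound in the plane with a prescribed marginal kernel. Their priors imitate dynamical systems, but their analysis leaves open how much non-reversibility a system of a given size can generate.

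We answer this question for stable linear systems driven by white noise. Our main result is a sum rule: each state adds at most $\pi^2$ to a budget of non-reversibility, which must be shared out over log-frequency. We then find the exact order at which $\zeta$ can approach one in two cases: when an even number of outputs share a half-integer Matérn marginal, and when the eigenvalues lie in a fixed sector. In both cases an explicit planar system is optimal up to a constant factor.

## 2 Background: linear systems and the non-reversibility index

**Notation** We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $X^\top$ for the transpose and $X^*$ for the conjugate transpose. Real and imaginary parts are taken entrywise. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

An *$n$-state system with $M$ outputs* is the stationary process

$$d\boldsymbol z=A\boldsymbol z\,dt+B\,d\boldsymbol w,\qquad \boldsymbol x=C\boldsymbol z\in\mathbb R^M. \tag{1}$$

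The matrices are real, $A$ is $n\times n$ with all eigenvalues in the open left half-plane, and $\boldsymbol w$ is a standard Brownian motion of any finite dimension. We assume that $\boldsymbol x$ is not identically zero. The transfer function and spectral density are

$$\Phi(s)=C(sI-A)^{-1}B=\frac{P(s)}{\chi(s)},\qquad S(\omega)=\Phi(i\omega)\Phi(i\omega)^*, \tag{2}$$

where $\chi(s)=\det(sI-A)$ and $P$ is a real matrix polynomial of degree at most $n-1$.

Let $K(\tau)=\mathbb E[\boldsymbol x(t)\boldsymbol x(t+\tau)^\top]$. The index of Rutten et al. (2020) is given by

$$\zeta^2=\frac{\int\|K(\tau)-K(-\tau)\|^2d\tau}{\int\|K(\tau)+K(-\tau)\|^2d\tau}=\frac{\int_0^\infty\|\operatorname{Im}S\|^2d\omega}{\int_0^\infty\|\operatorname{Re}S\|^2d\omega}. \tag{3}$$

The second form follows from Plancherel's theorem and $S(-\omega)=\overline{S(\omega)}$. We will also use

$$\|\operatorname{Re}S\|^2-\|\operatorname{Im}S\|^2=\operatorname{Tr}(SS^\top)=\|\Phi(i\omega)^\top\Phi(i\omega)\|^2. \tag{4}$$

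## 3 A budget for non-reversibility

### 3.1 Resolving the index by frequency

The number of states alone does not keep $\zeta$ away from one. A planar rotation with unit angular speed, damping $\gamma$ and isotropic noise has $\zeta^2=1/(1+2\gamma^2)$. As $\gamma\to0$, however, its power concentrates at a single frequency. This suggests defining

$$\zeta(\omega)=\frac{\|\operatorname{Im}S(\omega)\|}{\|\operatorname{Re}S(\omega)\|},\qquad \ell(\omega)=\log\frac{1+\zeta(\omega)}{1-\zeta(\omega)}\in[0,\infty], \tag{5}$$

except at the finitely many frequencies where $S$ vanishes.

**Theorem 1 (sum rule).** *Every $n$-state system, with any number of outputs, satisfies*

$$\int_0^\infty\ell(\omega)\,\frac{d\omega}{\omega}\le\pi^2(n-1). \tag{6}$$

*For every even $n$, the right-hand side is the supremum over $n$-state systems with two outputs.*

In particular, keeping $\zeta(\omega)\ge\alpha$ across a band $[\omega_1,\omega_2]$ requires

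$$n\ge1+\frac1{\pi^2}\log\frac{\omega_2}{\omega_1}\,\log\frac{1+\alpha}{1-\alpha}.$$

The planar Hilbert kernels of Rutten et al. (2020) have $\zeta(\omega)=\zeta$ wherever their spectrum is positive. With a Matérn or squared-exponential marginal, their integral in Eq. 6 is therefore infinite whenever $\zeta>0$.

### 3.2 Planar systems with circular symmetry

A special case explains the constant and proves its sharpness. For any $a\in\mathbb C$,

$$\int_0^\infty\left|\log\left|\frac{i\omega-a}{-i\omega-a}\right|\right|\frac{d\omega}\omega\le\int_0^\infty\log\left|\frac{1+\omega}{1-\omega}\right|\frac{d\omega}\omega=\frac{\pi^2}2. \tag{7}$$

Indeed, if $a=\rho e^{i\varphi}$ then $|\pm i\omega-a|^2=\omega^2\mp2\rho\omega\sin\varphi+\rho^2$. The integrand is thus largest when $|\sin\varphi|=1$, and $\rho>0$ can be scaled out. The last integral equals $4\sum_{j\ge0}(2j+1)^{-2}$.

Now let $x_1+ix_2$ be circular complex white noise passed through a stable, strictly proper complex filter $h(s)$ of degree $k$. This system has $n=2k$ real states. Its spectral density has the fixed eigenvectors $(1,\mp i)^\top$, with eigenvalues $|h(\pm i\omega)|^2$. Hence

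$$\ell(\omega)=2\,\big|\log|h(i\omega)/h(-i\omega)|\big|.$$

By Eq. 7, each of the $k$ poles and at most $k-1$ zeros of $h$ contributes at most $\pi^2$ to Eq. 6. For $h(s)=(s+i)^{k-1}/(s+\gamma-i)^k$, the function $\ell$ increases to $(4k-2)\log|(1+\omega)/(1-\omega)|$ as $\gamma\downarrow0$. By monotone convergence, the integral tends to $\pi^2(n-1)$.

### 3.3 General systems

In general the eigenvectors of $S(\omega)$ move with frequency, and there is no scalar filter whose zeros we can count. The following inequality supplies a replacement.

**Proposition 2.** *Let $P$ be a nonzero real matrix polynomial of any size and of degree at most $m$. There is a nonzero scalar polynomial $r$ of degree at most $2m$, without zeros in $\operatorname{Im}z>0$, such that throughout this half-plane*

$$\|\operatorname{Re}(P(z)P(z)^*)\|\le\frac{|r(z)|+|r(\bar z)|}2,\qquad \|P(z)^\top P(z)\|^2\ge|r(z)|\,|r(\bar z)|. \tag{8}$$

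We prove this in Appendix A. Apply it to the numerator in Eq. 2, and put $r_\pm=|r(\pm i\omega)|$. The scalar $\chi$ cancels from $\zeta(\omega)$, so Eqs. 4 and 8 give

$$1-\zeta(\omega)^2\ge\frac{4r_+r_-}{(r_++r_-)^2},\qquad\text{that is,}\qquad \ell(\omega)\le\left|\log\frac{r_+}{r_-}\right|.$$

Summing Eq. 7 over the at most $2(n-1)$ zeros of $r$ proves Theorem 1.

The proof also covers stable discrete-time systems with $n$ states and white observation noise. The substitution $e^{i\vartheta}=(1+s)/(1-s)$ gives a real numerator of degree at most $n$, and so $\int_0^\pi\ell\,d\vartheta/\sin\vartheta\le\pi^2n$.

## 4 Approaching maximal non-reversibility

### 4.1 Systems without a spectral resonance

A distinctive feature of the Hilbert construction is that it reaches $\zeta=1$ even when no output has a spectral peak away from zero. An LDS with such marginals must spread its budget over many frequency scales.

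**Theorem 3.** *(a) If $n\ge2$ and $\operatorname{Tr}S(\omega)$ is non-increasing on $[0,\infty)$, then*

$$1-\zeta^2\ge M^{-1}Le^{-L},\qquad L=\pi\sqrt{2(n-1)}.$$

*(b) Fix an integer $k\ge1$ and an even $M$. Among $n$-state systems in which every output has the Matérn spectrum $(1+\omega^2)^{-k}$,*

$$\inf(1-\zeta^2)\asymp\sqrt n\,\exp\left(-\pi\sqrt{\left(2-\tfrac1{2k}\right)n}\right),\qquad n\ge k+2. \tag{9}$$

*The constants depend only on $k$ and $M$. The lower bound also holds for odd $M$.*

The proof is in Appendix B. Taking $k$ large in (b) shows that the coefficient $\pi\sqrt2$ in the exponent of (a) cannot be reduced. The system that attains the rate in Eq. 9 passes one Matérn process through two all-pass filters. It has exactly the marginals of the Hilbert kernel, reaches $1-\zeta^2\le\varepsilon$ with $O(\log^2(1/\varepsilon))$ states, and allows Kalman inference in time linear in the length of the recording.

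### 4.2 Damped and feedforward systems

We now leave the marginals free and restrict the dynamics. We say that a system has *angle at most $\theta$* if $|\arg(-\lambda)|\le\theta$ for every eigenvalue $\lambda$ of $A$. Angle zero means that all eigenvalues are real, as in feedforward networks of leaky units (Goldman, 2009).

**Theorem 4.** *Fix $0\le\theta<\pi/2$. Among $n$-state systems with $M\ge2$ outputs and angle at most $\theta$,*

$$\inf(1-\zeta^2)\asymp\sqrt n\,e^{-c(\theta)n},\qquad c(\theta)=2\int_0^\infty\frac{\cosh(\theta\xi)\sinh(\pi\xi/2)}{\xi\cosh^2(\pi\xi/2)}\,d\xi, \tag{10}$$

*for $n\ge3$, with constants depending only on $\theta$. Moreover $c(0)=8G/\pi$, where $G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$. For $\theta=0$, the rate is attained by two readouts of a chain of identical leaky units driven by one noise source.*

The proof is in Appendix C. With real eigenvalues, the optimal gap $1-\zeta^2$ thus shrinks at an exponential rate of $e^{8G/\pi}\approx10.3$ per state, and extra outputs do not improve this rate.

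Short chains are already strongly non-reversible. The four-unit chain with

$$\Phi(s)=\frac{(s^3-5s,\;5s^2-1)^\top}{(1+s)^4} \tag{11}$$

has $\zeta=\sqrt{65/67}\approx0.985$. The planar priors that Rutten et al. (2020) fitted to motor cortex had $\zeta\le0.95$. An index of this size therefore does not by itself imply oscillatory eigenmodes.

## 5 Discussion

The bound $\zeta\le1$ is sharp for covariance functions in general. For linear systems it refines to a sum rule, which gives a lower bound on the number of hidden states from the spectrum of any linear readout.

Hilbert-transform cross-covariances have also been developed in spatial statistics (Yarger et al., 2023; Yarger, 2026), and Li et al. (2024) build state-space approximations of kernels with phase lags. These works construct models, whereas our lower bounds apply to every $n$-state model in the stated classes. In statistical physics, the asymmetry of correlations has been bounded by thermodynamic driving (Ohga et al., 2023), and the irreversibility of linear networks has been studied through entropy production (Bhandari, 2026; Chotibut et al., 2026). We are not aware of earlier bounds on $\zeta$ in terms of state dimension. Appendix D describes the classical results on which our proofs draw.

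Some questions remain. For odd $n\ge3$, we locate the supremum in Eq. 6 only between $\pi^2(n-2)$ and $\pi^2(n-1)$. For odd $M$, we have no construction matching Eq. 9. Finally, our results concern exact stationary spectra, and using Eq. 6 on finite recordings will require confidence bounds on $\zeta(\omega)$.

# Appendix

## A The matrix polynomial inequality

Here, we prove Proposition 2. Throughout, $\operatorname{Im}z>0$.

A nonzero real polynomial $q$ that is non-negative on $\mathbb R$ can be written as $q(s)=r(s)\overline{r(\bar s)}$, where $r$ has half the degree of $q$ and no zeros in the open upper half-plane. We call $r$ the *factor* of $q$. It satisfies $|r|^2=q$ on $\mathbb R$ and $|r(z)||r(\bar z)|=|q(z)|$.

**Scalars.** Let $r$ be a polynomial without zeros in the open upper half-plane, and let $u$ be a polynomial with $|u|\le|r|$ on $\mathbb R$. We claim that

$$|u(z)|+|u(\bar z)|\le|r(z)|+|r(\bar z)|. \tag{12}$$

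The rational function $u/r$ is bounded by one on $\mathbb R$, so it has no real poles and is bounded at infinity. By the maximum principle, $|u|\le|r|$ in the upper half-plane. For $|c|>1$, the polynomial $cr-u$ therefore has no zeros there. Each of its zeros is at least as close to $\bar z$ as to $z$, whence

$$|u(\bar z)|-|c||r(\bar z)|\le|cr(\bar z)-u(\bar z)|\le|cr(z)-u(z)|.$$

Choose the argument of $c$ so that the right-hand side is $|c||r(z)|-|u(z)|$. Letting $|c|\downarrow1$ gives Eq. 12.

**Vectors.** Let $\boldsymbol v$ be a real vector polynomial with $\boldsymbol v(z)\ne0$, and let $p$ be the factor of $\boldsymbol v^\top\boldsymbol v$. We claim that

$$2\|\boldsymbol v(z)\|^2\le|p(z)|^2+|p(\bar z)|^2. \tag{13}$$

Choose $\varphi$ so that $e^{2i\varphi}\boldsymbol v(z)^\top\boldsymbol v(z)\ge0$, and write $e^{i\varphi}\boldsymbol v(z)=\boldsymbol a+i\boldsymbol b$ with real vectors. Then

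$$\boldsymbol a^\top\boldsymbol b=0,\qquad\|\boldsymbol a\|^2-\|\boldsymbol b\|^2=|p(z)||p(\bar z)|,$$

and in particular $\boldsymbol a\neq0$. The real polynomial $u=\boldsymbol a^\top\boldsymbol v/\|\boldsymbol a\|$ satisfies $|u|\le|p|$ on $\mathbb R$ and $|u(z)|=|u(\bar z)|=\|\boldsymbol a\|$. Eq. 12 gives $2\|\boldsymbol a\|\le|p(z)|+|p(\bar z)|$. Substituting into $\|\boldsymbol v(z)\|^2=2\|\boldsymbol a\|^2-|p(z)||p(\bar z)|$ gives Eq. 13.

**Matrices.** Let $r$ be the factor of $q=\operatorname{Tr}[(P^\top P)^2]$. On $\mathbb R$ we have $q=\|PP^\top\|^2$, so $r$ exists and has degree at most $2m$. The second inequality in Eq. 8 follows from Cauchy–Schwarz:

$$|r(z)||r(\bar z)|=|q(z)|\le\|P(z)^\top P(z)\|^2.$$

For the first, fix $z$ with $P(z)\ne0$, the other case being trivial. The matrix $H=\operatorname{Re}(P(z)P(z)^*)$ is real, nonzero and positive semi-definite. Put $E=H/\|H\|$ and $\boldsymbol v(s)=\operatorname{vec}(E^{1/2}P(s))$. Then $\|\boldsymbol v(z)\|^2=\operatorname{Tr}(EH)=\|H\|$. The factor $p$ of $\boldsymbol v^\top\boldsymbol v$ satisfies

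$$|p^2|=\operatorname{Tr}(EPP^\top)\le\|PP^\top\|=|r|\quad\text{on }\mathbb R.$$

Applying Eq. 13, and then Eq. 12 with $u=p^2$, we obtain

$$2\|H\|\le|p(z)|^2+|p(\bar z)|^2\le|r(z)|+|r(\bar z)|.\qquad\square$$

## B Optimal rates without resonance

Here, we prove Theorem 3. The letter $c$ denotes positive constants that depend only on $k$.

### B.1 Lower bounds

Since $\operatorname{Re}S$ is positive semi-definite, $(\operatorname{Tr}S)^2/M\le\|\operatorname{Re}S\|^2\le(\operatorname{Tr}S)^2$. Also $1-\zeta(\omega)^2\ge e^{-\ell(\omega)}$. Therefore

$$1-\zeta^2\ge\frac1M\,\frac{\int_0^\infty(\operatorname{Tr}S)^2e^{-\ell}\,d\omega}{\int_0^\infty(\operatorname{Tr}S)^2\,d\omega}. \tag{14}$$

In case (a), the normalized weight $(\operatorname{Tr}S)^2$ is a non-increasing probability density, and so is a mixture of uniform densities on intervals $[0,a]$. For each $a$, Jensen's inequality and Theorem 1 give

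$$\frac1a\int_0^ae^{-\ell}d\omega\ge\int_{-L}^0e^{t-\ell(ae^t)}dt\ge L\exp\left(-\frac L2-\frac{\pi^2(n-1)}L\right)=Le^{-L}.$$

This proves (a).

In case (b), put $\hat f=(1+\omega^2)^{-k}$, $b=4k-1$ and $\psi(t)=\max(-t,bt)$. With $\omega=e^t$, we have $\hat f^2d\omega\asymp e^{-\psi(t)}dt$. For $N\ge1$, define $L_N$ and $I_N$ by

$$\tfrac12(1+1/b)L_N^2=\pi^2N,\qquad I_N=[-L_N,L_N/b].$$

Thus $L_N=\pi\sqrt{(2-1/(2k))N}$. The mean of $\psi$ over $I_n$ is $L_n/2$. By Theorem 1, the mean of $\ell(e^t)$ is at most $\pi^2n/|I_n|=L_n/2$. Jensen's inequality gives

$$\int_{I_n}e^{-\psi(t)-\ell(e^t)}dt\ge|I_n|e^{-L_n}.$$

With Eq. 14, this is the lower bound in Eq. 9.

### B.2 Construction

Repeating each of two outputs $M/2$ times leaves $\zeta$ unchanged, so we may take $M=2$. Here and in Appendix C, systems with fewer than $n$ states are padded with unobserved leaky units.

**The filters.** Let $N=n-k-1$. Given nodes $t_0<\dots<t_N$, put

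$$\beta(\omega)=\prod_{j=0}^N\frac{e^{t_j}-\omega}{e^{t_j}+\omega},\qquad\Theta(i\omega)=\frac{\beta(\omega)+i}{1+i\beta(\omega)}.$$

Then $|\Theta(i\omega)|=1$. Since $\beta(-\omega)=1/\beta(\omega)$, we also have $\Theta(-i\omega)=\overline{\Theta(i\omega)}$. Hence $\Theta(s)=\pm d(-s)/d(s)$ for a real polynomial $d$ of degree at most $N+1$ with no imaginary zeros.

Split $d=d_-d_+$ into real factors with zeros in the left and right half-planes. The filters

$$\Theta_1(s)=\frac{d_+(s)}{d_+(-s)},\qquad\Theta_2(s)=\pm\frac{d_-(-s)}{d_-(s)}$$

are stable, have modulus one on the imaginary axis, and satisfy $\Theta_2/\Theta_1=\Theta$. The system $\Phi=(1+s)^{-k}(\Theta_1,\Theta_2)^\top$ therefore has at most $n$ states, and both of its marginal spectra equal $\hat f$.

We have $\|\operatorname{Re}S\|^2\ge2\hat f^2$. Since $\operatorname{Re}\Theta=2\beta/(1+\beta^2)$, we also have

$$|\Phi^\top\Phi|^2=\hat f^2|1+\Theta^2|^2=4\hat f^2(\operatorname{Re}\Theta)^2\le16\hat f^2\beta^2.$$

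Eq. 4 now gives

$$1-\zeta^2\le c\int e^{-\psi(t)}\beta(e^t)^2\,dt. \tag{15}$$

**The nodes.** The tent function $\Lambda=\max(L_N-\psi,0)$ is $b$-Lipschitz and has integral $\pi^2N$. Let $t_0,\dots,t_N$ divide $I_N$ into $N$ cells, on each of which $\Lambda$ has integral $\pi^2$. Inside a cell, $\Lambda$ is at least the distance to the nearer endpoint, so each cell has length at most $2\pi$.

Let $\mu$ be the sum of the uniform probability densities on the cells. On each cell it equals the average of $\Lambda/\pi^2$, so $\mu\ge\Lambda/\pi^2-c$ everywhere.

Put $g(t)=\log\coth(|t|/2)$, so that $\log|\beta(e^t)|=-\sum_jg(t-t_j)$. This function is positive, has integral $\pi^2/2$ by Eq. 7, and has a finite first absolute moment. As $\Lambda$ is Lipschitz,

$$g*\mu\ge\Lambda/2-c. \tag{16}$$

We next compare $g*\mu$ with the sum over nodes. On $(0,\infty)$, $g$ is decreasing and convex. For a cell that does not contain $t$, the average of $g(t-\cdot)$ is thus at most the mean of its two endpoint values. For a cell of length $2a$ that contains $t$, the average is at most

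$$\frac1a\int_0^ag=g(a)+\frac1a\int_0^a\frac u{\sinh u}\,du\le g(a)+1,$$

and by convexity $g(a)$ is again at most the mean of the endpoint values. Summing over cells gives $g*\mu(t)\le1+\sum_jg(t-t_j)$ for $t$ not a node.

With Eq. 16, this yields $\beta(e^t)^2\le ce^{-\Lambda(t)}$. By Eq. 15,

$$1-\zeta^2\le c\int e^{-\psi-\Lambda}\,dt=c\,(1+1/b)(L_N+1)e^{-L_N}.$$

Since $L_n-L_N$ is bounded, this is the upper bound in Eq. 9. $\square$

## C Optimal rates for eigenvalues in a sector

Here, we prove Theorem 4. By Eqs. 3 and 4,

$$R:=\frac{1+\zeta^2}{1-\zeta^2}=\frac{\int_0^\infty\|S\|^2\,d\omega}{\int_0^\infty\|\Phi^\top\Phi\|^2\,d\omega}.$$

It suffices to show that $\sup R\asymp n^{-1/2}e^{c(\theta)n}$.

Let $\Pi_y(x)=y/(\pi(x^2+y^2))$ be the Poisson kernel. On even functions and in logarithmic coordinates, it acts as convolution with the even probability density $\sigma(t)=1/(\pi\cosh t)$.

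We use the *Poisson inequality*: if a nonzero rational matrix function has no finite pole in a closed half-plane, then the logarithm of any norm of it is at most the Poisson integral of the boundary values of that logarithm. For a scalar function without zeros in the half-plane, equality holds. The scalar case is checked one linear factor at a time, and the matrix case follows by applying a norming linear functional.

### C.1 The contribution of one eigenvalue

For a real stable polynomial $\chi(s)=\prod_j(s+\rho_je^{i\theta_j})$ and $\omega=e^t$, define

$$V_\chi(t)=\int_{\mathbb R}\Pi_\omega(x)\log\chi(|x|)\,dx-\log|\chi(i\omega)|.$$

Since $\chi(|x|)\ge|\chi(x)|$, the Poisson inequality gives $V_\chi\ge0$. Put $F_\theta(t)=\frac12\log(2\cosh t+2\cos\theta)$. Grouping conjugate roots, we find

$$V_\chi(t)=\sum_jv_{\theta_j}(t-\log\rho_j),\qquad v_\theta(t)=\sigma*F_\theta(t)-\tfrac12F_{2\theta}(2t). \tag{17}$$

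The function $v_\theta$ decays exponentially. It is non-negative, because $2v_\theta=V_\chi$ for $\chi=s^2+2s\cos\theta+1$.

The Fourier transforms of $\sigma$ and $F_0''=\frac14\operatorname{sech}^2(t/2)$ are $\operatorname{sech}(\pi\xi/2)$ and $\pi\xi/\sinh(\pi\xi)$. For $|\theta|<\pi$ we have $F_\theta(t)=\frac12[F_0(t+i\theta)+F_0(t-i\theta)]$, so the transform of $F_\theta''$ carries the extra factor $\cosh(\theta\xi)$. Differentiating the definition of $v_\theta$ twice therefore gives

$$\hat v_\theta(\xi)=\frac\pi2\,\frac{\cosh(\theta\xi)\sinh(\pi\xi/2)}{\xi\cosh^2(\pi\xi/2)}>0.$$

Consequently $v_\theta$ has a unique, non-degenerate maximum at $t=0$, and $4v_\theta(0)=c(\theta)$. By Laplace's method,

$$J_n(\theta):=\int\big(e^{4nv_\theta(t)}-1\big)\,dt\asymp n^{-1/2}e^{c(\theta)n}. \tag{18}$$

Away from $t=0$, the integrand is at most $4nv_\theta e^{(c(\theta)-\delta)n}$ for some $\delta>0$, so the tails are negligible.

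For each integer $m\ge1$, the integral $\int v_\theta^m$ is a positive constant times the $m$-fold convolution of $\hat v_\theta$ at zero. It thus increases with $|\theta|$, and so does $J_n(\theta)$.

Finally, the standard integral $\int_0^\infty\frac{\log(1+x)}{1+x^2}dx=\frac\pi4\log2+G$ gives $v_0(0)=2G/\pi$.

### C.2 Upper bound on $R$

Let $Q=P^\top P$ and $w(\eta)=\|\Phi(i\eta)^\top\Phi(i\eta)\|^2$, an even function. The Schatten 4-norm satisfies $\|P\|_4^4=\|PP^*\|^2$, which equals $\|Q\|^2$ on the real axis. The Poisson inequality in the upper half-plane gives

$$\log\|P(i\omega)P(i\omega)^*\|^2\le\int\Pi_\omega(x)\log\|Q(x)\|^2\,dx.$$

Applied in the right half-plane to $Q(\pm s)/\chi(s)^2$, it gives, for $x>0$,

$$\log\|Q(\pm x)\|^2\le4\log\chi(x)+\int\Pi_x(\eta)\log w(\eta)\,d\eta.$$

Put $U(t)=e^t\|S(e^t)\|^2$, $W(t)=e^tw(e^t)$ and $\kappa=\sigma*\sigma$. Convolution with $\kappa$ preserves linear functions, so the two inequalities combine to

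$$\log U\le4V_\chi+\kappa*\log W.$$

Jensen's inequality gives $U\le e^{4V_\chi}(\kappa*W)$. We have $\int\kappa*W=\int W$ and $\sup(\kappa*W)\le\int W$. Using $V_\chi\ge0$, and then convexity of the exponential in Eq. 17,

$$R=\frac{\int U}{\int W}\le1+\int\big(e^{4V_\chi}-1\big)\,dt\le1+\frac1n\sum_{j=1}^nJ_n(\theta_j)\le1+J_n(\theta).$$

By Eq. 18, this is the required bound, and it does not depend on $M$.

### C.3 Construction

Let $d=\lfloor(n-1)/2\rfloor$ and $\chi_0=(s^2+2s\cos\theta+1)^d$. Let $p$ be the factor, in the sense of Appendix A, of $Q(s)=\chi_0(s)^2+\chi_0(-s)^2$. Write $p=p_1+ip_2$ with real polynomials, so that $p_1^2+p_2^2=Q$. Take

$$\Phi(s)=\frac{(p_1(s),p_2(s))^\top}{(1+s)\chi_0(s)}.$$

This system has $2d+1\le n$ states and angle at most $\theta$. On the imaginary axis, $|\Phi^\top\Phi|\le2/(1+\omega^2)$, so the denominator of $R$ is bounded.

On the real axis, $|p(x)|\ge\chi_0(|x|)$. The equality case of the Poisson inequality and Eq. 17 give $|p(i\omega)|\ge|\chi_0(i\omega)|e^{2dv_\theta(t)}$. Since $|p_1|^2+|p_2|^2\ge|p|^2/2$,

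$$\|S(\omega)\|^2=\|\Phi(i\omega)\|^4\ge\frac{e^{8dv_\theta(t)}}{4(1+\omega^2)^2}.$$

Integrating over $|t|\le n^{-1/2}$ and using $2d\ge n-2$ shows that $R$ is at least a constant times $n^{-1/2}e^{c(\theta)n}$.

For $\theta=0$, each output is a linear combination of the functions $(1+s)^{-j}$ with $1\le j\le2d+1$. These are the transfer functions of successive units in a chain. $\square$

**The four-unit chain.** In Eq. 11, substitute $\omega=\tan\varphi$. Then

$$\|S\|^2d\omega=(5-4\cos4\varphi)^2\cos^2\varphi\,d\varphi,\qquad|\Phi^\top\Phi|^2d\omega=\cos^2(6\varphi)\cos^2\varphi\,d\varphi.$$

Integrating over $[0,\pi/2]$ gives $R=66$, that is, $\zeta^2=65/67$.

## D Relation to classical network and approximation theory

Eq. 6 belongs to the tradition of the sum rules of Bode (1945) and Fano (1950), and the circular case in Section 3.2 is a pole-and-zero count of their kind. Bounds on the Hilbert transform of a rational function in terms of its degree were given by Anderson and Green (1988).

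Eq. 12 is a classical Bernstein-type comparison, and the proof above is the standard one (see Rahman and Schmeisser, 2002). The improvement for real functions used in Eq. 13 follows an idea of Duffin and Schaeffer (1938). Our addition is Proposition 2, which extends the count to arbitrary matrices with no loss in the constant.

Pairs of all-pass filters with a nearly constant phase difference go back to Darlington (1950). Root-exponential rational approximation is due to Newman (1964), with exact $L^p$ orders for the sign function obtained by Vyacheslavov (1977). The nodes in Appendix B.2 adapt the distribution used by Ganelius (1979). These results approximate a given scalar function. The lower bounds in Theorem 3 allow any number of outputs and any dependence of the cross-spectra on frequency.

Lastly, $e^{2G/\pi}$ is the constant in Boyd's (1992) inequality for the norms of two factors of a polynomial, and the splitting of zeros in Appendix C.3 is modelled on the extremal example for that inequality. Theorem 4 shows that its fourth power governs non-reversibility with real eigenvalues in every output dimension $M\ge2$, and gives the corresponding constant for every angle below $\pi/2$.
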